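\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\busy}{\mathrm{busy}}
\newcommand{\fly}{\mathrm{fly}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\proj}{\mathrm{proj}}

\begin{document}
\title{An Approximation Scheme with a Small Battery Margin for Drone Delivery Scheduling with Arbitrary Battery Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Drone Delivery Scheduling with Arbitrary Battery Budgets}
\institute{}
\maketitle

\begin{abstract}
In the \textit{multiple drone delivery scheduling problem} (MDSP), every delivery has a time interval, an energy cost and a profit, and each drone serves disjoint intervals within its battery budget. Jana and Mandal gave a $\frac14$-approximation for sufficiently many identical drones, and asked how to handle unequal batteries. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm for any number of drones with arbitrary budgets. Its expected profit is at least $1-\epsilon$ times the optimum. It uses no additional drone, and it exceeds each budget by a factor of at most $1+\epsilon$. This margin can be removed when the costs are integers bounded by a constant, and we also obtain a randomized polynomial time approximation scheme for weighted hierarchical interval scheduling. For general costs and no margin, we derive a randomized $0.659$-approximation, which beats the ratio $1-1/e$ known from separable assignment.
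\end{abstract}

\section{Introduction}

\textit{Motivation:}
A truck that follows a fixed route can launch drones to serve customers near that route. The operator must decide which customers to serve, and with which drone. The drones of a real fleet are rarely interchangeable. They belong to different models, their batteries age, and some leave the depot partly charged. A scheduling algorithm should therefore accept any number of drones and any list of battery budgets. On the other hand, energy consumption is only an estimate and drones keep a reserve, so a small margin on each budget is a mild relaxation. An additional drone is not mild, since the strongest drone alone may earn most of the profit.

\noindent\textit{Challenges:}
A constant number of drones can be handled by dynamic programming. For many identical drones, one can hope to round a linear program (LP). A general fleet contains both cases, and they compete for the same deliveries. Consider many short disjoint deliveries of total profit $2$, and one long delivery of profit $1$ that overlaps all of them. One strong drone can serve either the long delivery or all the short ones. Many weak drones together have energy for half of the short ones, and none can serve the long one. The optimum is $2$. A fractional solution earns $2.5$ by letting the strong drone take each alternative with weight $\frac12$. Neither a small battery margin nor a large number of weak drones closes this gap. Moreover, the strong drones may compete in this way with drones of many different budgets at once.

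\noindent\textit{Drone delivery scheduling problem:}
Betti Sorbelli et al.~\cite{Betti} introduced MDSP and proved it NP-hard. Jana and Mandal~\cite{JM} gave a $\frac14$-approximation for $m\ge\Delta$ identical drones, where $\Delta$ is the maximum degree of the interval graph of the deliveries. They closed by asking for approximation algorithms without a condition on $m$, and for an approach to non-identical batteries. We treat the two questions together.

\subsection{Our Contributions}
In all results below, the number of drones, the budgets and the intervals are unrestricted. The algorithms are randomized, and $\OPT$ is the optimum under the original budgets.
\begin{itemize}
\item For every fixed $\epsilon>0$, we compute in polynomial time a schedule of the given drones with expected profit at least $(1-\epsilon)\OPT$, in which every drone spends at most $1+\epsilon$ times its budget (Theorem~\ref{thm:main}). This also holds for any constant number of drone models, each with its own energy costs and forbidden deliveries.
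\item We obtain a polynomial time approximation scheme (PTAS) with no margin when the costs are integers bounded by a constant, and for weighted hierarchical interval scheduling (Corollary~\ref{cor:ptas}).
\item For general costs and no margin, we obtain a $0.659$-approximation (Theorem~\ref{thm:strict}).
\end{itemize}

The scheme divides the fleet into a constant number of \emph{leading} drones and $\mathcal O(\log m)$ large groups of identical drones. Its main ingredient is Lemma~\ref{lem:cells}: to repair a fractional solution for the groups after the leading drones have taken their deliveries, it is enough to control $\mathcal O(\log m)$ numbers. These numbers depend on the fractional solution, and the right fractional solution depends on the leading drones. We break this circle by learning an estimate of the optimal choice of the leading drones in a constant number of rounds, guessing $\mathcal O(\log m)$ bits per round. A dynamic program then tracks each number with a random counter of constant size.

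\subsection{Related Works}
\textit{Anupam, Lu and Sragow}~\cite{ALS} improved the ratio of~\cite{JM} to $\frac13$, again for $m\ge\Delta$ identical drones. They also solved the unit-cost case exactly in time $\mathcal O(n^{4m})$. Minimizing the number of drones is studied in~\cite{JMpack,JM26}, an online version in~\cite{Online}, and a model with flexible launch points in~\cite{OL}.

The single drone problem has a fully polynomial time approximation scheme (FPTAS)~\cite{JM}, as does the knapsack problem with any chordal conflict graph, by \textit{Pferschy and Schauer}~\cite{PS}. The separable assignment algorithm of \textit{Fleischer et al.}~\cite{FGMS} therefore gives the ratio $1-1/e-\epsilon\approx0.632$ for arbitrary budgets. This is the best published guarantee that we know for our problem. Without conflicts, MDSP is the multiple knapsack problem, for which \textit{Chekuri and Khanna}~\cite{CK} gave a PTAS.

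Interval scheduling with restricted machines goes back to \textit{Arkin and Silverberg}~\cite{AS}, and \textit{Bhatia et al.}~\cite{BCFN} gave constant factor approximations. The hierarchical case, in which every job may use a prefix of an ordered list of machines, is discussed by \textit{Kolen et al.}~\cite{KLPS}.

We borrow several ideas. Grouping bins into blocks of growing size appears in \textit{Fairstein et al.}~\cite{FKNRS}. Random counters are due to \textit{Morris}~\cite{Morris}, and \textit{Chen, Song and Sahni}~\cite{CSS} rounded resources randomly in a dynamic program. Our LP is a fluid relaxation in the spirit of \textit{Whittle}~\cite{Whittle}. The learning step uses the potential argument of weak regularity lemmas~\cite{FK,TTV}. \textit{Cohen, Kulik and Shachnai}~\cite{CKS} beat $1-1/e$ for two-dimensional multiple knapsack by combining a configuration LP with a second algorithm, as we do in Theorem~\ref{thm:strict}.

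Section~\ref{sec:model} gives the model and the LP. Sections~\ref{sec:groups} and~\ref{sec:lead} treat the groups and the leading drones, and Section~\ref{sec:multi} combines them. Section~\ref{sec:strict} contains the results without margin, and Section~\ref{sec:concl} concludes.

\section{Model and Problem Formulation}\label{sec:model}
Table~\ref{tab:notation}, at the end of the paper, lists the main variables. We write $[\cdot]$ for the indicator of a condition.

\subsection{Model}
There are $m$ drones and a set $\mathcal N=\{1,\dots,n\}$ of deliveries. Delivery $j$ has an interval $I_j=[t_j^L,t_j^R]$, a profit $p_j$ and a cost $c_j\ge0$. Drone $i$ has a budget $B_i>0$. All data are rational. We normalize the costs by setting $c_{ij}=c_j/B_i$ if $c_j\le B_i$, and $c_{ij}=\infty$ otherwise.

Our proofs apply to more general costs $c_{ij}\in[0,1]\cup\{\infty\}$. A \emph{chain} is a sequence of drones along which $c_{ij}$ is non-decreasing for every $j$. Drones that differ only in their budgets form one chain, with the largest budget first. A fleet of $\kappa$ models with arbitrary budgets forms $\kappa$ chains.

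\begin{definition}
An \emph{assignment} is a set $S$ of deliveries with pairwise disjoint intervals. Its profit is $\PP(S)=\sum_{j\in S}p_j$, and its \emph{load} on drone $i$ is $\WW_i(S)=\sum_{j\in S}c_{ij}$. A \emph{schedule} gives pairwise disjoint assignments to the drones. It is \emph{$\delta$-feasible} if all loads are at most $1+\delta$, and \emph{feasible} if all loads are at most $1$.
\end{definition}

\begin{problem}[MDSP with $\kappa$ chains]
Given the deliveries, the costs $c_{ij}$ and a partition of the drones into $\kappa$ chains, find a feasible schedule of maximum total profit $\OPT$.
\end{problem}

We delete deliveries that have zero profit or that no drone can serve. Then $P=\max_jp_j$ satisfies $P\le\OPT\le nP$. We sort the endpoints, with launches first in case of ties, and replace them by $1,\dots,2n$. This preserves the conflicts. Deliveries are numbered in order of launch.

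\subsection{Grouping the Drones}
Fix $\kappa$ and $\epsilon$, where $1/\epsilon$ is an integer and at least $25$. Constants in $\mathcal O(\cdot)$ may depend on both. Put
\[
L=\epsilon^{-3},\qquad A=(1+2\epsilon)L,\qquad \gamma=\frac{\epsilon}{14A},\qquad \Lambda=\gamma^{-5}.
\]
The numbers $L$, $A$, $1/\gamma$ and $\Lambda$ are integers.

Let $R_\ell=(\kappa\Lambda+1)^\ell$. For $0\le\ell<1/\epsilon$ we define a \emph{grouped instance} $\GG_\ell$. The first $R_\ell$ drones of each chain are \emph{leading}, so there are at most $K=\kappa R_\ell$ leading drones. The rest of each chain is cut into consecutive blocks. The first block has size $\Lambda K$, and a block of size $M$ is followed by one of size $\lfloor(1+\epsilon)M\rfloor$. If the last block is incomplete, it is deleted. The complete blocks are the \emph{groups}. Group $g$ has $M_g$ drones, and all of them receive the costs $c_{gj}$ of its last drone.

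There are $\mathcal O(\log m)$ groups, and $M_g\ge\Lambda K$ for each of them. Costs have only increased, so a $\delta$-feasible schedule of $\GG_\ell$ is $\delta$-feasible for the input.

\begin{lemma}\label{lem:group}
Some $\GG_\ell$ has a feasible schedule of profit at least $(1-2\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Take an optimal schedule. In $\GG_\ell$, the first block of a chain occupies the positions $R_\ell+1,\dots,R_{\ell+1}$. These ranges are disjoint for different $\ell$, so for some $\ell$ the first blocks earn at most $\epsilon\OPT$ in total. Discard their assignments. Every other block is preceded by a group $g$ and has at most $(1+\epsilon)M_g$ drones. Move its $M_g$ most profitable assignments (all of them, if there are fewer) to $g$. They are feasible there, because the last drone of $g$ comes earlier in the chain. This step loses at most an $\epsilon$ fraction of the profit. \qed
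\end{proof}

For the analysis, fix such an $\ell$ and such a schedule $\mathcal S^*$. Let $\OPT'$ be its profit, and let $C^*$ be the set of deliveries that it gives to leading drones.

\subsection{LP Formulation}
For $\mu\ge0$, put $k=\lfloor\mu\rfloor+1$. Let $Z(\mu)$ be a random variable that equals $k$ with probability $\mu/k$, and $0$ otherwise. Its mean is $\mu$ and its variance is $\mu(k-\mu)\le\mu$. The next lemma says that sums of such variables are accurate even when the terms are chosen adaptively.

\begin{lemma}\label{lem:counter}
Let $Z_j$ be distributed as $Z(\mu_j)$, and let $\chi_j\in\{0,1\}$ be random, for finitely many $j=1,2,\dots$. Suppose that each $Z_j$ is independent of $(\chi_1,\dots,\chi_j,Z_1,\dots,Z_{j-1})$. Then $X=\sum_j\chi_j\mu_j$ and $Y=\sum_j\chi_jZ_j$ satisfy
$\E(X-Y)^2\le\E X=\E Y$.
\end{lemma}
\begin{proof}
The term $\chi_j(Z_j-\mu_j)$ has mean zero given the earlier terms, so the terms are orthogonal. Its second moment is at most $\Pr(\chi_j=1)\mu_j$. \qed
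\end{proof}

We represent the energy spent by a drone of a group by a \emph{level} in $\{0,\dots,A\}$. When a drone of group $g$ is launched for delivery $j$, its level rises by $Z_{gj}$, which is distributed as $Z(Lc_{gj})$. Let $k_{gj}$ be the non-zero value of $Z_{gj}$, and let $\pi_{gj}$ be its probability.

An \emph{option} is a triple $o=(g,j,a)$ with $c_{gj}\le1$ and $a\in\{0,\dots,A-k_{gj}\}$. It stands for serving $j$ by a drone of $g$ that is at level $a$. In a sum over options, $g$, $j$ and $a$ denote the components of $o$. A \emph{plan} is a vector $x\ge0$, indexed by the options, such that $x_j:=\sum_{g,a}x_{(g,j,a)}\le1$ for each $j$. Its profit is $\PP(x)=\sum_jp_jx_j$. For a group $g$, a level $b$ and a time $t$, define the following sums over the options of $g$:
\begin{align*}
\pop_{gb}(x,t)&=M_g[b=0]+\sum_{o:\,t_j^L\le t}x_o\pi_{gj}\bigl([a+k_{gj}=b]-[a=b]\bigr),\\
\busy_{gb}(x,t)&=\sum_{o:\,t\in I_j}x_o\Pr(a+Z_{gj}=b),\\
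\fly_g(x,t)&=\sum_{o:\,t\in I_j}x_o,\qquad\qquad \wt_g(x)=\sum_ox_o\pi_{gj}.
\end{align*}
The first counts the drones at level $b$, and the second counts those among them that are in flight. We call $x_o\pi_{gj}$ the \emph{weight} of option $o$ in $x$.

\begin{definition}
A plan $x$ is \emph{valid} if $\busy_{gb}(x,t)\le\pop_{gb}(x,t)$ for all $g,b,t$. It is \emph{almost valid} if, for all $g,b,t$,
\[
\busy_{gb}(x,t)\le\pop_{gb}(x,t)+4\gamma M_g\quad\text{and}\quad\fly_g(x,t)+\wt_g(x)\le3AM_g .
\]
\end{definition}

Only $\mathcal O(n)$ times $t$ give different constraints, so the valid plans form a polytope of polynomial description. In a valid plan, the numbers $\pop_{gb}$ are non-negative and their sum over $b$ is $M_g$. Also, $\sum_b\busy_{gb}=\fly_g$, and after the last launch $\sum_bb\cdot\pop_{gb}=\sum_ox_o\pi_{gj}k_{gj}$. Hence a valid plan satisfies
\begin{equation}\label{eq:valid}
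\fly_g(x,t)\le M_g\qquad\text{and}\qquad\wt_g(x)\le AM_g .
\end{equation}

\begin{lemma}\label{lem:relax}
There is a valid plan $x^*$ with $x_j^*\ge1-\epsilon$ for every delivery $j$ that $\mathcal S^*$ gives to a group, and $x_j^*=0$ for every other $j$.
\end{lemma}
\begin{proof}
Draw all $Z_{gj}$ independently. Each drone of a group $g$ starts at level $0$ and goes through its assignment in $\mathcal S^*$. It serves $j$ if its current level is at most $A-k_{gj}$, and skips $j$ otherwise. Let $x^*_{(g,j,a)}$ be the probability that $j$ is served by group $g$ from level $a$. Then $\pop_{gb}-\busy_{gb}$ is the expected number of idle drones of $g$ at level $b$, so $x^*$ is valid.

The level before $j$ is at most the sum of $Z_{gj'}$ over the earlier deliveries $j'$ of the assignment. This sum has mean at most $L-Lc_{gj}$ and variance at most $L$. If $j$ is skipped, the sum exceeds $A-k_{gj}\ge L-Lc_{gj}+\epsilon L$. By Chebyshev's inequality, this has probability at most $L/(\epsilon L)^2=\epsilon$. \qed
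\end{proof}

\section{Delivery with Groups of Identical Drones}\label{sec:groups}
We first round a plan, and then show how to repair a plan after some deliveries have been removed.

\subsection{Rounding a Plan}
Algorithm~\ref{alg:round} simulates a plan on virtual drones, called \emph{slots}.

\begin{algorithm}[H]
\caption{(\textsc{RoundPlan})}\label{alg:round}
\begin{algorithmic}[1]
\State Each delivery independently \emph{requests} at most one of its options, choosing $o$ with probability $x_o$.
\For{each group $g$}
\State Create $M_g$ slots at level $0$, and $\lfloor7\gamma M_g\rfloor$ more at each level $0,\dots,A$.
\For{each request $(g,j,a)$, in order of launch}
\State Give $j$ to the first idle slot at level $a$. If there is none, reject the request.
\State Draw $Z_{gj}$. If $j$ was given to a slot, add $Z_{gj}$ to the level of that slot.
\EndFor
\State Split each assignment of load above $1+3\epsilon$ by next fit into parts of load at most $1$.
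\State Give the $M_g$ most profitable of the resulting assignments to the drones of $g$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
For an almost valid plan $x$, Algorithm~\ref{alg:round} returns a $3\epsilon$-feasible schedule of the groups with expected profit at least $(1-7\epsilon)\PP(x)$.
\end{lemma}
\begin{proof}
The schedule is $3\epsilon$-feasible by construction. Fix a group $g$ and write $M=M_g$. Profit is lost through rejections and through the final selection.

\emph{Rejections.} Fix an option $(g,j,a)$. For $j'<j$, put
\[
\xi_{j'}=[\,a'+Z_{gj'}=a\text{ and }t_{j'}^R<t_j^L\,]-[a'=a]
\]
if $j'$ requests $(g,j',a')$, and $\xi_{j'}=0$ if $j'$ makes no request in $g$. Let $N_{ja}=M[a=0]+\sum_{j'<j}\xi_{j'}$. For a time $t$ just before $t_j^L$,
\[
\E N_{ja}=\pop_{ga}(x,t)-\busy_{ga}(x,t)\ge-4\gamma M.
\]
The $\xi_{j'}\in\{-1,0,1\}$ are independent. Moreover, $\xi_{j'}\ne0$ requires a request with $t\in I_{j'}$ or $Z_{gj'}\neq0$. So the variance of $N_{ja}$ is at most $\fly_g(x,t)+\wt_g(x)\le3AM$.

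Call a request $(g,j,a)$ \emph{unlucky} if $N_{ja}<-5\gamma M$. The variable $N_{ja}$ is independent of the request of $j$ and of $Z_{gj}$. By Chebyshev's inequality, a given request is unlucky with probability at most $\eta=3A/(\gamma^2M)$. Let $J_j$ count the unlucky requests in $g$ of deliveries $j'<j$ with $Z_{gj'}\ne0$. Then $\E J_j\le\eta\,\wt_g(x)\le3A\eta M$, so $\Pr(J_j>\gamma M)\le3A\eta/\gamma$. The variable $J_j$ is also independent of the request of $j$.

Just before $t_j^L$, the number of idle slots at level $a$ equals
\[
\lfloor7\gamma M\rfloor+N_{ja}-\sum_{j'<j\text{ rejected}}\xi_{j'} ,
\]
and $\xi_{j'}=1$ is possible only if $Z_{gj'}\ne0$. Suppose that $J_j\le\gamma M$, that all earlier rejected requests were unlucky, and that $(g,j,a)$ is not unlucky. Then this number is at least $\lfloor7\gamma M\rfloor-6\gamma M>0$, so the request is accepted. As $J_j$ is non-decreasing in $j$, induction shows that only unlucky requests are rejected as long as $J_j\le\gamma M$. Therefore a given request is rejected with probability at most
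\[
\eta+\frac{3A\eta}{\gamma}\le\frac{12A^2}{\gamma^3M}\le12A^2\gamma^2\le\epsilon .
\]

\emph{Final selection.} Condition on all requests, and fix a slot. Let $W$ be its final load, and let $Y\le A$ be the total rise of its level. The slot for $j$ is chosen before $Z_{gj}$ is drawn, so Lemma~\ref{lem:counter} gives $\E(LW-Y)^2\le A$. Put $v=(LW-Y)/(\epsilon L)$. Then $W\le1+2\epsilon+\epsilon v$.

If $W>1+3\epsilon$, then $v>1$. In that case next fit creates at most $2W\le3v^2$ additional assignments, since any two consecutive parts have total load above $1$. The expected number of additional assignments of the slot is thus at most $3A/(\epsilon L)^2\le4\epsilon$.

There are at most $M+7(A+1)\gamma M\le(1+\epsilon)M$ slots. So the number of assignments is $M+M'$, where $\E M'\le\epsilon M+4\epsilon(1+\epsilon)M\le6\epsilon M$. Keeping the best $M$ loses at most $M'/M$ times the total profit of the requests in $g$, and this profit is fixed by the conditioning. Over all groups, the two losses have expectation at most $\epsilon\PP(x)+6\epsilon\PP(x)$. \qed
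\end{proof}

This proof allows zero profits, and it needs distinct endpoints only among deliveries that have options in the same group.

\subsection{Repairing a Plan}
\begin{definition}
A \emph{pair} $(x,y)$ consists of a valid plan $x$ and a vector $y\in[0,1]^n$ such that $x_j+y_j\le1$ for all $j$, and $\sum_{j:\,t\in I_j}y_j\le K$ for all $t$.
\end{definition}

We regard $y_j$ as an estimate of whether a leading drone takes $j$. For an option $o$, put $r_o=x_o/(1-y_j)$, with $r_o=0$ if $y_j=1$. Let $r_j$ be the sum of $r_o$ over the options of $j$. Then
\begin{equation}\label{eq:r}
r_o=x_o+r_oy_j,\qquad r_j\le1,\qquad r_j\le x_j+y_j .
\end{equation}
For a set $\Gamma$ of options and a set $C\subseteq\mathcal N$, define
\[
T_\Gamma=\sum_{o\in\Gamma}p_jx_o,\qquad F_\Gamma(C)=\sum_{o\in\Gamma:\,j\notin C}p_jr_o .
\]
Thus $T_\Gamma$ is the profit planned in $\Gamma$, and $F_\Gamma(C)$ is the profit available to $\Gamma$ if the leading drones take $C$.

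\begin{lemma}\label{lem:cells}
Given a pair $(x,y)$, we can compute in polynomial time $\mathcal O(\log m)$ disjoint sets $\Gamma$ of options, called \emph{cells}, such that:
\begin{enumerate}
\item[(a)] $(1-\epsilon)\PP(x)\le\sum_\Gamma T_\Gamma\le\PP(x)$, and each $T_\Gamma$ is positive;
\item[(b)] given any $C\subseteq\mathcal N$, we can sample in polynomial time a $3\epsilon$-feasible schedule of the groups that avoids $C$ and has expected profit at least
$(1-7\epsilon)\sum_\Gamma\min\{T_\Gamma,F_\Gamma(C)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The cells.} Fix a group $g$, write $M=M_g$, and let $P_g$ be the profit of $x$ on the options of $g$. If $P_g=0$, then $x$ vanishes on $g$ and we ignore the group. Otherwise, cut $1,\dots,n$ into consecutive \emph{segments}, closing a segment as soon as its options in $g$ have total weight at least $\gamma M$. Each segment has weight at most $\gamma M+1\le2\gamma M$. By~\eqref{eq:valid}, there are at most $A/\gamma+1$ segments.

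A \emph{piece} consists of the options of $g$ that have the same segment, the same $a$ and the same $k_{gj}$. Put $\zeta=\gamma M/P_g$, and define the \emph{index} of an option as $\lfloor\pi_{gj}/(\zeta p_j)\rfloor$. A cell consists of the options of one piece that have a given index $\iota\le A/(\epsilon\gamma)$. We omit cells with $T_\Gamma=0$. Each group then has $\mathcal O(1)$ cells.

An option of index above $A/(\epsilon\gamma)$ has $p_j\le\epsilon\pi_{gj}P_g/(AM)$. By~\eqref{eq:valid}, such options carry profit at most $\epsilon P_g$ in $x$. This proves (a).

\emph{The repaired plan.} For a cell $\Gamma$, let $\theta_\Gamma=\min\{1,T_\Gamma/F_\Gamma(C)\}$, with $\theta_\Gamma=1$ if $F_\Gamma(C)=0$. Set
\[
\tilde x_o=\theta_\Gamma\,r_o\,[j\notin C]\quad\text{for }o\in\Gamma,
\]
and $\tilde x_o=0$ outside the cells. By~\eqref{eq:r}, $\tilde x$ is a plan. It avoids $C$, and its profit on $\Gamma$ is $\min\{T_\Gamma,F_\Gamma(C)\}$.

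Fix $g$ again. In a cell of index $\iota$, we have $\iota\zeta p_j\le\pi_{gj}<(\iota+1)\zeta p_j$. So the cell has weight at least $\iota\zeta T_\Gamma$ in $x$, and at most $(\iota+1)\zeta T_\Gamma$ in $\tilde x$. Let $w_\tau$ and $\tilde w_\tau$ be the weights of a piece $\tau$ in $x$ and $\tilde x$, and let $e_\tau=\max\{0,\tilde w_\tau-w_\tau\}$. Summing over the cells of $g$ gives
\begin{equation}\label{eq:excess}
\sum_\tau e_\tau\le\zeta P_g=\gamma M .
\end{equation}

A piece may also lose weight, and we restore that weight with dummies. For each $j$, add a delivery $j^g$ with profit $0$ and interval $[t_j^L+\frac13,\,t_j^L+\frac23]$. It has cost $c_{gj}$ for group $g$ and cost $\infty$ elsewhere. If $\tilde w_\tau<w_\tau$, then for each $(g,j,a)\in\tau$ we give the option $(g,j^g,a)$ the value $(1-\tilde w_\tau/w_\tau)x_{(g,j,a)}$, and count it as part of $\tau$. All other dummy options get the value $0$. Let $\hat x$ be the plan $\tilde x$ extended in this way for all groups. In $\hat x$, each piece $\tau$ has weight exactly $w_\tau+e_\tau$.

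\emph{The plan $\hat x$ is almost valid.} Fix $g$, $b$ and $t$. A piece contributes to $\pop_{gb}$ its weight launched by time $t$, multiplied by a coefficient in $\{-1,0,1\}$ that depends only on the piece and on $b$. All segments except at most one are, together with their dummies, either completely launched or not launched at all. For a piece of such a segment, the launched weights in $x$ and $\hat x$ differ by at most $e_\tau$. For a piece of the remaining segment, they differ by at most $w_\tau+e_\tau$. By~\eqref{eq:excess} and the bound on the weight of a segment,
\[
|\pop_{gb}(\hat x,t)-\pop_{gb}(x,t)|\le3\gamma M .
\]
By~\eqref{eq:r}, $\tilde x_o-x_o\le r_oy_j$. Also, at most one dummy of $g$ contains $t$. So $\busy_{gb}$ and $\fly_g$ each increase by at most
\[
\sum_{j:\,t\in I_j}r_jy_j+1\le K+1\le\gamma M .
\]
By~\eqref{eq:excess}, $\wt_g$ increases by at most $\gamma M$. Since $x$ is valid and satisfies~\eqref{eq:valid}, $\hat x$ is almost valid. Part (b) follows by applying Lemma~\ref{lem:round} to $\hat x$ and deleting the dummies. \qed
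\end{proof}

\section{Delivery with the Leading Drones}\label{sec:lead}
Fix a pair and its cells. In view of Lemma~\ref{lem:cells}, the leading drones should serve a set $C$ that maximizes
\[
\Phi(C)=\PP(C)+\sum_\Gamma\min\{T_\Gamma,F_\Gamma(C)\}.
\]
The usual rounding tracks each $F_\Gamma$ with about $n/\epsilon$ values, which gives $n^{\mathcal O(\log m)}$ states. We use random counters of constant size instead.

\subsection{Dynamic Programming Formulation}
Put $H=2\epsilon^{-2}$. Let $r_{\Gamma j}$ be the sum of $r_o$ over the options of $j$ in $\Gamma$, and let $\nu_{\Gamma j}=\min\{H,\,Hp_jr_{\Gamma j}/T_\Gamma\}$. Then
\begin{equation}\label{eq:nu}
\min\{T_\Gamma,F_\Gamma(C)\}=\frac{T_\Gamma}{H}\min\Bigl\{H,\sum_{j\notin C}\nu_{\Gamma j}\Bigr\}.
\end{equation}

We process the deliveries in order. A state $(\sigma,u)$ has two parts. For each leading drone $i$, the part $\sigma$ records its last delivery and its rounded load, which is the sum of $\lfloor nc_{ij}/\epsilon\rfloor$ over its deliveries. The part $u$ has a counter $u_\Gamma\in\{0,\dots,H\}$ for each cell. Initially the drones are empty and the counters are zero. There are two kinds of decision for delivery $j$.
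\begin{description}
\item[Case 1 (assign).] Give $j$ to a leading drone $i$. This is allowed if $c_{ij}\le1$, the last delivery of $i$ has ended, and the rounded load stays at most $n/\epsilon$. The reward is $p_j$, and $\sigma$ changes accordingly to $\sigma^{ij}$.
\item[Case 2 (pass).] Replace each $u_\Gamma$ by $u'_\Gamma=\min\{H,u_\Gamma+Z_{\Gamma j}\}$, where the $Z_{\Gamma j}$ are independent and distributed as $Z(\nu_{\Gamma j})$.
\end{description}
At the end there is a further reward $\sum_\Gamma T_\Gamma u_\Gamma/H$. The best expected reward $f(j,\sigma,u)$ from delivery $j$ onwards satisfies $f(n+1,\sigma,u)=\sum_\Gamma T_\Gamma u_\Gamma/H$ and
\begin{equation}\label{eq:dp}
f(j,\sigma,u)=\max\Bigl\{\E f(j+1,\sigma,u'),\ \max_{i\text{ allowed}}\bigl(p_j+f(j+1,\sigma^{ij},u)\bigr)\Bigr\}.
\end{equation}

\begin{algorithm}[H]
\caption{(\textsc{DPForLeadingDrones})}\label{alg:dp}
\begin{algorithmic}[1]
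\State Compute $f$ by~\eqref{eq:dp} for $j=n,\dots,1$.
\State From the initial state, follow the maximizing decisions, sampling the counters.
\State Return the assignments of the leading drones and their union $C$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:dp} runs in polynomial time and returns an $\epsilon$-feasible schedule of the leading drones. For every set $C'$ served by a feasible schedule of the leading drones, $\E\Phi(C)\ge\Phi(C')-2\epsilon\PP(x)$.
\end{lemma}
\begin{proof}
Let $D=\mathcal O(\log m)$ be the number of cells. There are at most $((n+1)(n/\epsilon+1))^K(H+1)^D$ states, and the expectation in~\eqref{eq:dp} has at most $2^D$ terms. Both numbers are polynomial. The probabilities in one step have a common denominator of polynomial length, so all values of $f$ have polynomial length. The true load of a drone is at most $\frac\epsilon n(\frac n\epsilon+n)=1+\epsilon$.

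Consider any policy that decides on $j$ using only the earlier draws, and let $C$ be the random set that it assigns. We claim that its expected reward differs from $\E\Phi(C)$ by at most $\epsilon\sum_\Gamma T_\Gamma$.

Fix $\Gamma$. Let $\chi_j=1$ if $j$ is passed and the sum of $\nu_{\Gamma j'}$ over the earlier passed deliveries $j'$ is less than $H$. Otherwise let $\chi_j=0$. Put $X=\sum_j\chi_j\nu_{\Gamma j}\le2H$ and $Y=\sum_j\chi_jZ_{\Gamma j}$. If $\sum_{j\notin C}\nu_{\Gamma j}<H$, then this sum equals $X$, and the final counter is $u_\Gamma=\min\{H,Y\}$. Otherwise $X\ge H$ and $\min\{H,Y\}\le u_\Gamma\le H$. In both cases,
\[
\Bigl|u_\Gamma-\min\Bigl\{H,\sum_{j\notin C}\nu_{\Gamma j}\Bigr\}\Bigr|\le|X-Y| .
\]
By Lemma~\ref{lem:counter}, $\E|X-Y|\le\sqrt{2H}=\epsilon H$. The claim follows from~\eqref{eq:nu}.

Following the feasible schedule of $C'$ is an allowed policy, and the policy of the algorithm has at least the same expected reward. Apply the claim to both policies, and use $\sum_\Gamma T_\Gamma\le\PP(x)$. \qed
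\end{proof}

\section{Delivery with Multiple Non-identical Drones}\label{sec:multi}
We first note that some restriction on the costs $c_{ij}$ is necessary. The reduction is a routine one; NP-hardness with arbitrary machine restrictions is due to~\cite{AS}.

\begin{proposition}
If the number of chains is unrestricted, then it is NP-hard to achieve any constant ratio above $\frac{31}{32}$, whatever battery margin is allowed.
\end{proposition}
\begin{proof}
Take a formula with $s$ clauses of three literals each, and create a drone for each literal. All costs are $0$ or $\infty$, so a margin has no effect. Each clause is a delivery of profit $1$ that only the drones of its literals can serve, and these deliveries have disjoint intervals. Each variable is a delivery that only its two drones can serve. Its interval covers all others, and its profit is the number of occurrences of the variable.

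An unserved variable can be given to one of its drones without loss. Once all variables are served, the drones that remain free form a truth assignment. So $\OPT$ equals $3s$ plus the maximum number of simultaneously satisfiable clauses. For every $\eta>0$, it is NP-hard to decide whether this number is $s$ or at most $(\frac78+\eta)s$~\cite{Hastad}. \qed
\end{proof}

We return to fixed $\kappa$. It remains to find a pair for which $\Phi(C^*)$ is close to $\OPT$. For numbers $U$ and $V$, let $\Pi$ be the polytope of all pairs $(x,y)$ with
\[
\PP(x)\ge V\qquad\text{and}\qquad\sum_jp_j(x_j+y_j)\le U .
\]
Give $\mathbb R^n$ the inner product $\langle v,v'\rangle=\sum_jp_jv_jv'_j$ and the corresponding norm. For $v\in\mathbb Q^n$, let $\proj(v)$ be a pair $(x,y)\in\Pi$ that minimizes $\|y-v\|^2$. We can compute it, because a convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time~\cite{KTK}.

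For a set $\mathcal D$ of cells of a pair, define the vector $r^{\mathcal D}$ by $r^{\mathcal D}_j=\sum_{\Gamma\in\mathcal D}r_{\Gamma j}$. Algorithm~\ref{alg:main} guesses the set $\mathcal D$ of cells that $C^*$ leaves short of profit, and raises the estimate $y$ on their deliveries.

\begin{algorithm}[H]
\caption{(\textsc{SchemeForMDSP})}\label{alg:main}
\begin{algorithmic}[1]
\For{each $\GG_\ell$, each $U\in\{P,2P,4P,\dots,2^{\lceil\log_2n\rceil}P\}$ and each $V\in\{0,\epsilon U,2\epsilon U,\dots,U\}$ with $\Pi\ne\emptyset$}
\State Build a tree of pairs of depth $\epsilon^{-2}$. The root is $\proj(0)$. A node $(x,y)$ has the child $\proj(y+\epsilon r^{\mathcal D})$ for every set $\mathcal D$ of its cells.
\For{each node of the tree}
\State Schedule the leading drones by Algorithm~\ref{alg:dp}, obtaining a set $C$.
\State Schedule the groups on $\mathcal N\setminus C$ by Lemma~\ref{lem:cells}(b).
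\EndFor
\EndFor
\State Return the most profitable schedule found.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} returns a $3\epsilon$-feasible schedule in polynomial time.
\end{lemma}
\begin{proof}
At every node, the two partial schedules serve disjoint sets, and they are $3\epsilon$-feasible by Lemmas~\ref{lem:cells} and~\ref{lem:dp}. A tree has constant depth and degree $2^{\mathcal O(\log m)}$, so it has polynomially many nodes. Each node is obtained by a constant number of successive polynomial time computations, so its numbers have polynomial length. \qed
\end{proof}

Now take the $\ell$ fixed after Lemma~\ref{lem:group}, the plan $x^*$ of Lemma~\ref{lem:relax}, and the indicator vector $y^*$ of $C^*$. Consider an iteration with
\[
\OPT\le U\le2\OPT\qquad\text{and}\qquad\PP(x^*)-\epsilon U\le V\le\PP(x^*).
\]
At most $K$ intervals of $C^*$ contain any given time, and $x^*$ vanishes on $C^*$. Also, $\PP(x^*)+\PP(C^*)\le\OPT'\le U$. Hence $(x^*,y^*)\in\Pi$.

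\begin{lemma}\label{lem:learn}
In this iteration, some node of the tree satisfies
\begin{equation}\label{eq:good}
\sum_\Gamma\max\{0,\,T_\Gamma-F_\Gamma(C^*)\}\le\epsilon U .
\end{equation}
\end{lemma}
\begin{proof}
The vectors $y$ that occur in $\Pi$ form a closed convex set containing $y^*$. Projection onto this set does not increase the distance to $y^*$. In particular, the root satisfies $\|y-y^*\|^2\le\|y^*\|^2=\PP(C^*)\le U$.

Let $(x,y)$ be an inner node that violates~\eqref{eq:good}, and let $\mathcal D$ be the set of its cells with $T_\Gamma>F_\Gamma(C^*)$. Since $x_o=r_o(1-y_j)$,
\[
T_\Gamma-F_\Gamma(C^*)=\sum_{o\in\Gamma}p_jr_o(y_j^*-y_j).
\]
Summing over $\mathcal D$ gives $\langle r^{\mathcal D},y^*-y\rangle>\epsilon U$. By~\eqref{eq:r},
\[
\|r^{\mathcal D}\|^2\le\sum_jp_jr_j\le\sum_jp_j(x_j+y_j)\le U .
\]
So the child $(x',y')$ that corresponds to $\mathcal D$ satisfies
\[
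\|y'-y^*\|^2\le\|y+\epsilon r^{\mathcal D}-y^*\|^2<\|y-y^*\|^2-2\epsilon^2U+\epsilon^2U .
\]
If every node violated~\eqref{eq:good}, then $\epsilon^{-2}$ such steps from the root would make the squared distance negative. \qed
\end{proof}

\begin{lemma}\label{lem:ratio}
The expected profit of Algorithm~\ref{alg:main} is at least $(1-23\epsilon)\OPT$.
\end{lemma}
\begin{proof}
The trees are built deterministically. Take a node $(x,y)$ given by Lemma~\ref{lem:learn}. By~\eqref{eq:good}, Lemma~\ref{lem:cells}(a), the choice of $V$, and Lemmas~\ref{lem:relax} and~\ref{lem:group}, in this order,
\begin{align*}
\Phi(C^*)&\ge\PP(C^*)+\sum_\Gamma T_\Gamma-\epsilon U\ge\PP(C^*)+\PP(x)-2\epsilon U\\
&\ge\PP(C^*)+\PP(x^*)-3\epsilon U\ge\OPT'-4\epsilon U\ge\OPT-6\epsilon U .
\end{align*}
Lemma~\ref{lem:dp} gives $\E\Phi(C)\ge\OPT-8\epsilon U\ge(1-16\epsilon)\OPT$. By Lemma~\ref{lem:cells}(b), the schedule built at this node has expected profit at least $(1-7\epsilon)\E\Phi(C)$. The returned schedule is at least as profitable. \qed
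\end{proof}

\begin{theorem}\label{thm:main}
For all fixed $\kappa$ and $\epsilon>0$, MDSP with $\kappa$ chains has a randomized polynomial time algorithm that always returns an $\epsilon$-feasible schedule, with expected profit at least $(1-\epsilon)\OPT$. In particular, this holds for any number of drones with arbitrary battery budgets.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:time} and~\ref{lem:ratio} with an accuracy of at most $\epsilon/25$. \qed
\end{proof}

No schedule earns more than $nP\le n\OPT$. So one run earns at least $(1-2\epsilon)\OPT$ with probability at least $\epsilon/n$, and polynomially many runs do so with high probability.

\section{Delivery without Battery Margin}\label{sec:strict}
We now return only feasible schedules. We need the standard density argument for knapsacks, which is also used in~\cite{JM}.

\begin{lemma}\label{lem:trim}
Let $0<b'<b$, and let $S$ be a non-empty assignment with $\WW_i(S)\le b$. We can find $S'\subseteq S$ with $\WW_i(S')\le b'$ such that
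\[
\PP(S')\ge\frac{b'}{b}\PP(S)-\max_{j\in S}p_j\qquad\text{and}\qquad\PP(S')\ge\frac{b'-\max_{j\in S}c_{ij}}{b}\,\PP(S).
\]
\end{lemma}
\begin{proof}
Sort $S$ by non-increasing $p_j/c_{ij}$, with zero costs first. A prefix of load $w$ has profit at least $\frac wb\PP(S)$. Let $S'$ be the longest prefix of load at most $b'$. Either $S'=S$, or adding the next delivery brings the load above $b'$. Both bounds follow. \qed
\end{proof}

\begin{corollary}\label{cor:ptas}
Each of the following problems has a randomized PTAS.
\begin{enumerate}
\item[(a)] MDSP with arbitrary positive integer budgets and costs $c_j\in\{0,1,\dots,W\}$, for a fixed $W\ge1$.
\item[(b)] Weighted hierarchical interval scheduling: each interval $j$ may use the machines $1,\dots,m_j$, and the total profit of the scheduled intervals is to be maximized.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}. In (a), a drone with $B_i<1/\epsilon$ does not exceed its budget, by integrality. For any other drone, all finite $c_{ij}$ are at most $W\epsilon$. Lemma~\ref{lem:trim} makes its assignment feasible and keeps a fraction $(1-W\epsilon)/(1+\epsilon)$ of the profit. In (b), put $c_{ij}=0$ for $i\le m_j$ and $c_{ij}=\infty$ otherwise. The machines form a chain, and every $\epsilon$-feasible schedule is feasible. \qed
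\end{proof}

For general costs, Lemma~\ref{lem:trim} loses up to one delivery per drone. We complement the scheme with an LP that does well when these deliveries carry much of the profit.

The function $\varphi(\beta)=1-\beta e^{-\beta}$ is decreasing and convex on $[0,1]$. Let $\rho$ be its fixed point. Since $\varphi(0.659)=0.65905\ldots$, we have $\rho>0.659$. Let $\psi$ be the tangent of $\varphi$ at $\rho$, so that $\psi(0)\approx0.775$ and $\psi(1)\approx0.599$. Choose rationals $\lambda_1\in[\psi(0)-\epsilon,\psi(0)]$ and $\lambda_0\in[\psi(1)-\epsilon,\psi(1)]$. Both exceed $\frac12$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$,
\begin{equation}\label{eq:tangent}
1-(1-\alpha)e^{-\beta}\ge\lambda_1\alpha+\lambda_0\beta .
\end{equation}
Indeed, for $\alpha+\beta=1$ the left side is $\varphi(\beta)\ge\psi(\beta)=\psi(0)\alpha+\psi(1)\beta$. On each segment from the origin to such a point, the left side is concave and starts at $0$, while the right side is linear.

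In $\GG_\ell$, regard each leading drone as a group with $M_g=1$, and guess for it one delivery (or none), called its \emph{head}. A \emph{configuration} is a triple $(g,h,S)$, where $S$ is an assignment of load at most $1$ for $g$, and $h\in S$ is its head. For a leading drone, $h$ must be the guessed head. Consider the LP
\begin{equation}\label{eq:lp}
\begin{split}
\max\ &\sum_{(g,h,S)}z_{ghS}\bigl(\lambda_1p_h+\lambda_0\PP(S\setminus\{h\})\bigr)\\
\text{subject to }\ &\sum_{h,S}z_{ghS}\le M_g\ \ \forall g,\qquad\sum_{(g,h,S):\,j\in S}z_{ghS}\le1\ \ \forall j,\qquad z\ge0 .
\end{split}
\end{equation}

\begin{lemma}\label{lem:conf}
Let $v^*$ be the optimum of~\eqref{eq:lp}. In polynomial time, we can sample a feasible schedule with expected profit at least $(1-2\epsilon)(v^*-2\epsilon P)$.
\end{lemma}
\begin{proof}
\emph{Solving the LP.} We use the ellipsoid method~\cite{GLS} on the dual, as in~\cite{FGMS}. The dual has variables $\sigma_g,\tau_j\ge0$ and objective $\sum_gM_g\sigma_g+\sum_j\tau_j$. It requires $\sigma_g+\sum_{j\in S}\tau_j$ to be at least the objective coefficient of $(g,h,S)$.

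For fixed $g$ and $h$, finding a most violated constraint is a single drone problem. It has the deliveries whose intervals are disjoint from $I_h$, the budget $1-c_{gh}$, and the profits $\lambda_0p_j-\tau_j$, where we omit deliveries of non-positive profit. Its optimum is at most $nP$, so the FPTAS of~\cite{PS} solves it with additive error $\epsilon P/m$. If no violated constraint is found, then raising each $\sigma_g$ by $\epsilon P/m$ gives a feasible dual solution, at an extra cost of at most $\epsilon P$.

For each multiple $v$ of $\epsilon P$ in $[0,nP]$, run the ellipsoid method with the added constraint that the dual objective is at most $v$. If $v<v^*-\epsilon P$, no point is accepted, so the polynomially many constraints found prove infeasibility. By duality, the LP restricted to all configurations found has an optimal solution $z$ of value $v(z)\ge v^*-2\epsilon P$.

\emph{Rounding.} Each delivery $h$ independently picks at most one configuration with head $h$, choosing $(g,h,S)$ with probability $z_{ghS}$. Let $\alpha_j$ be the total $z$-value of the configurations with head $j$. Let $\beta_j$ be that of the other configurations containing $j$. Then $\alpha_j+\beta_j\le1$, and $j$ lies in a picked configuration with probability at least $1-(1-\alpha_j)e^{-\beta_j}$. By~\eqref{eq:tangent}, the union of the picked configurations has expected profit at least $v(z)$.

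A leading drone receives at most one configuration, because it has at most one head. If any other group $g$ receives more than $M_g$ configurations, keep $M_g$ of them uniformly at random. Given that $(g,h,S)$ is picked, the number $X$ of other configurations picked for $g$ is a sum of independent indicators with mean at most $M_g$. So $(g,h,S)$ is discarded with probability at most
\[
\frac{\E\max\{0,X+1-M_g\}}{M_g}\le\frac{1+\sqrt{M_g}}{M_g}\le\epsilon .
\]
The expected loss is at most $\epsilon\sum z_{ghS}\PP(S)\le2\epsilon\,v(z)$. Finally, a delivery that lies in several kept configurations is retained in just one. \qed
\end{proof}

\begin{algorithm}[H]
\caption{(\textsc{StrictAlgoForMDSP})}\label{alg:strict}
\begin{algorithmic}[1]
\State Apply Theorem~\ref{thm:main} to the costs $(1+\epsilon)c_{ij}$, with values above $1$ replaced by $\infty$.
\State With the original costs, apply Lemma~\ref{lem:conf} to every $\GG_\ell$ and every choice of heads for its leading drones.
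\State Return the most profitable schedule found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strict}
For every fixed $\kappa$, MDSP with $\kappa$ chains has a randomized polynomial time algorithm that returns a feasible schedule with expected profit at least $0.659\,\OPT$. In particular, this holds for any number of drones with arbitrary battery budgets.
\end{theorem}
\begin{proof}
We use Algorithm~\ref{alg:strict}. The scaling in step~1 preserves the chains, and the output of that step is feasible for the original costs. Step~2 tries at most $(n+1)^K$ choices of heads for each $\ell$, so the running time is polynomial.

In each non-empty assignment of $\mathcal S^*$, take a most profitable delivery as the head. Let the heads have total profit $q\cdot\OPT'$. By Lemma~\ref{lem:trim} with $b=1$ and $b'=1/(1+\epsilon)$, the scaled instance has optimum at least $(1-\epsilon-q)\OPT'$. So step~1 earns at least $(1-q-2\epsilon)\OPT'$ in expectation. If $1-q\ge\rho$, this is at least $(\rho-2\epsilon)\OPT'$.

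Suppose that $1-q<\rho$. With the right $\ell$ and the right heads, $\mathcal S^*$ is a solution of~\eqref{eq:lp}. Since $\psi$ is decreasing and $\psi(\rho)=\rho$,
\[
v^*\ge\bigl(\lambda_1q+\lambda_0(1-q)\bigr)\OPT'\ge\bigl(\psi(1-q)-\epsilon\bigr)\OPT'\ge(\rho-\epsilon)\OPT' .
\]
By Lemmas~\ref{lem:group} and~\ref{lem:conf}, the expected profit is at least $(\rho-7\epsilon)\OPT$ in both cases. Choose $\epsilon\le(\rho-0.659)/7$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
With any fixed positive battery margin, MDSP can be approximated arbitrarily well for any number of drones with arbitrary budgets. Without a margin, we obtained approximation schemes for bounded integer costs and for hierarchical interval scheduling, and the ratio $0.659$ for general costs. We do not claim that this ratio is optimal. Our algorithms are randomized, and the exponent of their running time grows very quickly with $1/\epsilon$. Can the guarantee of Theorem~\ref{thm:main} be achieved deterministically, or with an exponent that does not depend on $\epsilon$? It is also open whether the scheme extends to drones of different speeds, where the interval of a delivery depends on the drone.

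\begin{table}[H]
\centering
\caption{Main variables}\label{tab:notation}
\begin{tabular}{|l|p{3.9cm}|l|p{4.3cm}|}
\hline
$n,m$ & Numbers of deliveries, drones & $K$ & Bound on the number of leading drones\\ \hline
$\kappa$ & Number of chains & $M_g$ & Size of group $g$\\ \hline
$c_{ij}$ & Normalized cost & $L,A$ & Levels per battery, highest level\\ \hline
$\PP,\WW_i$ & Profit, load & $k_{gj},\pi_{gj}$ & Size and probability of a rise in level\\ \hline
$P$ & Largest profit & $x$ & Plan for the groups\\ \hline
$\GG_\ell$ & Grouped instance & $y$ & Estimate for the leading drones\\ \hline
$\mathcal S^*,\OPT'$ & Reference schedule, its profit & $T_\Gamma,F_\Gamma$ & Planned and available profit of cell $\Gamma$\\ \hline
$C^*$ & Deliveries of the leading drones in $\mathcal S^*$ & $U,V$ & Guesses for $\OPT$ and $\PP(x^*)$\\ \hline
\end{tabular}
\end{table}
\end{document}
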